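# A Short Proof for the School Bus Problem on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** In the School Bus Problem, children must be brought to a school by as few buses as possible. Each bus has limited capacity, and no ride may be longer than the direct trip by more than a given *regret* bound. Bock, Grant, Könemann and Sanità proved that on *trees* the problem has a polynomial time 4-approximation, and a 3-approximation if the capacity is unlimited.

We give a short, self-contained proof of their theorem, with the factors 3 and 2 in place of 4 and 3. The algorithm lists the children by one depth-first search and fills the buses in that order. The smaller factors were already obtainable from a bicriteria approximation scheme of Becker and Paul. Our argument also shows that on trees the integrality gap of the set-cover formulation is at most 3, and exactly 2 if the capacity is unlimited.

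**Keywords** Vehicle routing · Approximation algorithm · Depth-first search · Integrality gap

## 1 Introduction

An operator of passenger transport wants a small fleet, while its passengers want short detours. The *School Bus Problem* (SBP) models this conflict by imposing a hard limit on every passenger's detour and minimizing the size of the fleet.

Formally, an instance consists of an undirected graph $(V,E)$ with nonnegative integer edge lengths $d$, a school $s\in V$, and a set $W\subseteq V$ of children. It also specifies an integer regret bound $R\ge 0$ and a capacity $C$, which is a positive integer or $\infty$. A bus follows a walk that ends at $s$ and picks up at most $C$ children on the way. The *regret* of a child $v$ is the length of its ride minus the shortest-path distance $d(v,s)$. Every child must be picked up and have regret at most $R$. We write $OPT$ for the least number of buses that achieves this.

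The main theorem of Bock, Grant, Könemann and Sanità [4, Theorem 2] gives a polynomial time 4-approximation when the graph is a tree, and a 3-approximation when in addition $C=\infty$. Their proof selects a maximal set of well-separated leaves, called anchors, and uses it to split the tree into a skeleton and short subtrees. The anchors and the short subtrees each give a lower bound on $OPT$. The tree is then partitioned into one piece per anchor, and a tour of each piece is cut into routes. A second round of cutting enforces the capacity. Our purpose is to show that cutting a single tour, in a single pass, is enough.

### 1.1 Our Results

We prove that a greedy algorithm is a 3-approximation for the SBP on trees, and a 2-approximation if the capacity is unlimited (Theorem 1). This contains both parts of the theorem of [4].

The algorithm cuts a depth-first tour that always heads for a deepest leaf first. This tour depends on neither $R$ nor $C$. One lemma about it replaces the anchors, the skeleton, the short subtrees and their two lower bounds. The rest is a counting argument that treats regret and capacity together. No outside result is used.

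One more line bounds the integrality gap of the set-cover formulation on trees by 3, and by 2 for unlimited capacity (Theorem 2). The corresponding bounds in [4] are 4 and 3, and they require a distribution lemma of Nagarajan and Ravi [9]. Our bound of 2 matches an example from [4], so it is tight. We have not found these two gap bounds in the literature.

### 1.2 Related Work

The closest work is [4], where both the cutting of Euler tours and the preference for leaves far from the root already appear. Becker and Paul [1, Theorems 7 and 8] later obtained a 2-approximation on trees with unlimited capacity. They derive it from a bicriteria approximation scheme based on clustering, a structure theorem and dynamic programming. Combined with the capacity reduction in [4, Lemma 1], it gives the factor 3 for finite capacity. Thus our approximation factors are not new; the contribution is the elementary way of reaching them.

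For general graphs, Friggstad and Swamy [6] gave the first constant factor. Blauth, Traub and Vygen [3] reached 10 without capacities and 11 with them. Zhao and Xiao [10] recently lowered these factors to 4 and 5 using weighted matroid parity.

Our ingredients are familiar. Tour partitioning goes back to Haimovich and Rinnooy Kan [7], and a path is cut according to its accumulated regret in [6, Lemma 2.2]. The edge sets $E_i$ below form the *long-path decomposition* of the tree; see, e.g., [2]. The greedy rule is the Next Fit rule of bin packing, and our analysis is a weighting argument in the style of [8]. For distance-constrained routing on trees, Dufay, Mathieu and Zhou [5] also use bin packing, and their Lemma 11 measures a tour against the path to its deepest part, much as our Lemma 1 does.

## 2 Preliminaries

From now on the graph is a tree rooted at $s$, and $W\neq\emptyset$. The word "child" always means a member of $W$. A bus gains nothing by entering a subtree without children, so we delete such subtrees and assume that every leaf is a child. Inner vertices may be children too. We read $1/C$ as $0$ when $C=\infty$.

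Let $P(v)$ be the edge set of the path from $v$ to $s$. Its length $d(v,s)$ is the *depth* of $v$, and $v$ lies *below* an edge $e$ if $e\in P(v)$. For an edge set $F$, we write $d(F)$ for its total length. A walk *descends* an edge when it traverses it away from $s$.

On any walk from $v$ to $s$, the distance travelled upward exceeds the distance descended by exactly $d(v,s)$. This gives the following.

**Observation 1** *The regret of a child is twice the distance that its bus descends with the child on board.*

A nonempty set $S\subseteq W$ is *feasible* if one bus can serve it within the capacity and the regret bound. With $\mathcal S$ denoting the family of feasible sets, the set-cover formulation of [4] has the relaxation

$$
\min\Big\{\sum_{S\in\mathcal S}x_S \;:\; \sum_{S\ni v}x_S\ge 1 \ \text{ for all } v\in W,\quad x\ge 0\Big\}. \tag{LP}
$$

Its *integrality gap* is the supremum, over the instances considered, of $OPT$ divided by the value of (LP).

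## 3 SBP on Trees

We first describe and analyse the algorithm, and then read off the integrality gap from the same analysis. Throughout, $\rho=3$ if $C$ is finite and $\rho=2$ if $C=\infty$.

### 3.1 A 3-Approximation

**Theorem 1** *The SBP on trees has a polynomial time 3-approximation algorithm. For unlimited capacity, the same algorithm is a 2-approximation.*

The plan is to give each child a weight so that the algorithm uses at most one bus per unit of weight, while no bus in any solution can carry more than $\rho$ units.

**Algorithm 1**

1. Run a depth-first search from $s$. At each inner vertex, explore first a branch containing a deepest leaf of that vertex's subtree, and then the other branches in any order.
2. List each child when the search finishes its subtree, obtaining the postorder $v_1,\dots,v_n$ of $W$. Let $E_i$ be the set of edges descended between the listing of $v_{i-1}$ and that of $v_i$ (for $i=1$, before the listing of $v_1$). Put $\ell_i=d(E_i)$.
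3. While some child is unserved, let $v_a$ be the first such child. Take the largest $b\in\{a,\dots,n\}$ with
$$
b-a+1\le C\qquad\text{and}\qquad 2(\ell_{a+1}+\dots+\ell_b)\le R .
$$
A new bus starts where $v_a$ is listed, follows the search until $v_b$ is listed, and then drives straight up to $s$. It picks up $v_a,\dots,v_b$.

The choice $b=a$ is always allowed, so every child is served. The bus in step 3 descends a total distance of $\ell_{a+1}+\dots+\ell_b$, so the solution is feasible by Observation 1. One bottom-up pass finds a deepest leaf of every subtree. Hence the children are assigned to buses with $O(|V|)$ arithmetic operations, and each route has $O(|V|)$ edges.

The sets $E_i$ are disjoint because the search descends each edge once. The rule in step 1 gives them one more property.

**Observation 2** *If $e\in E_i$, then $v_i$ is the first listed child below $e$, and no child below $e$ is deeper than $v_i$.*

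Indeed, when the search descends $e$, nothing below $e$ has been listed yet. The search then keeps descending until it reaches a deepest leaf below $e$. That leaf is the next child listed, so it is $v_i$. For the same reason, $v_1$ is a deepest child of the whole tree.

The next lemma says that the numbers $\ell_i$, although defined by one particular tour, constrain every bus.

**Lemma 1** *Let $S$ be feasible, and let $v_m$ be its deepest child, with ties broken by smallest index. Then*
$$
\sum_{v_i\in S\setminus\{v_m\}}\ell_i\le \frac R2 .
$$

*Proof* Let $F=\bigcup_{u\in S}P(u)$. Take a bus that serves $S$ within the regret bound, and let $v$ be the first child to board. Every edge of $F\setminus P(v)$ has a child of $S$ below it, while $v$ is not below it. The bus must therefore descend all these edges with $v$ on board. By Observation 1,
$$
\frac R2\;\ge\; d(F)-d(v,s)\;\ge\; d(F)-d(v_m,s)\;=\;d\big(F\setminus P(v_m)\big).
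$$
Now let $v_i\in S\setminus\{v_m\}$ and $e\in E_i$. By Observation 2, $v_i$ lies below $e$, so $e\in F$. If $v_m$ also lay below $e$, then $v_i$ would be at least as deep as $v_m$ and listed earlier, contrary to the choice of $v_m$. Hence the disjoint sets $E_i$ with $v_i\in S\setminus\{v_m\}$ all lie in $F\setminus P(v_m)$, and the claim follows. □

Define the weights by
$$
y_1=1,\qquad y_i=\min\Big\{1,\ \frac1C+\frac{2\ell_i}{R+1}\Big\}\quad (2\le i\le n),
$$
and write $y(S)=\sum_{v_i\in S}y_i$.

**Proposition 1** *Every feasible set $S$ has $y(S)\le\rho$.*

*Proof* Choose $v_m$ as in Lemma 1. If $v_1\in S$ then $m=1$, so every child of $S\setminus\{v_m\}$ has index at least 2. Using $y_m\le1$ and Lemma 1, we get
$$
y(S)\le 1+\frac{|S|-1}{C}+\frac{R}{R+1}.
$$
Both fractions are less than 1, and the first vanishes if $C=\infty$. □

**Proposition 2** *Algorithm 1 uses at most $y(W)$ buses.*

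*Proof* Consider a bus other than the last, and let it serve $v_a,\dots,v_b$. It could not take $v_{b+1}$. As the data are integers, either $b-a+1=C$ or $2(\ell_{a+1}+\dots+\ell_{b+1})\ge R+1$. In both cases
$$
\sum_{i=a+1}^{b+1}\Big(\frac1C+\frac{2\ell_i}{R+1}\Big)\ge 1 .
$$
Capping each term at 1 preserves this inequality, so $y_{a+1}+\dots+y_{b+1}\ge1$. The index ranges $\{a+1,\dots,b+1\}$ of different buses are disjoint, and none contains 1. The weight $y_1=1$ is thus left to pay for the last bus. □

An optimal solution partitions $W$ into $OPT$ feasible sets, so $y(W)\le\rho\cdot OPT$ by Proposition 1. By Proposition 2, the algorithm uses at most $\rho\cdot OPT$ buses. This proves Theorem 1. □

### 3.2 Integrality Gap of the Set-Cover Formulation

**Theorem 2** *On trees, the integrality gap of (LP) is at most 3. On trees with unlimited capacity, it is exactly 2.*

*Proof* For any feasible solution $x$ of (LP), Propositions 2 and 1 give
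$$
OPT\;\le\; y(W)\;\le\;\sum_{S\in\mathcal S}x_S\,y(S)\;\le\;\rho\sum_{S\in\mathcal S}x_S .
$$

For the lower bound we use the example of [4, Sect. 3.2]. Take a star with centre $s$, with $n\ge3$ edges of length 1, and with the leaves as children. Let $R=2(n-2)$ and $C=\infty$. To serve $q$ leaves, it is necessary and sufficient to descend $q-1$ edges after the first pickup. The feasible sets are therefore those with at most $n-1$ children, and $OPT=2$. Setting $x_S=1/(n-1)$ for each of the $n$ sets of size $n-1$ satisfies (LP). The gap is thus at least $2(n-1)/n$, which tends to 2. □
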